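# The Sharp Limit of Noise-Induced Restoration of Endpoint Entropy Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a symmetric real random variable of variance one, and let $X_q=\sqrt q\,X+\sqrt{1-q}\,G$ be its Gaussian thermalization. We study the curvature at $t=0$ of $F_q(t)=h(\sqrt{1-t}\,X_q+\sqrt t\,X_q')$, where $X_q'$ is an independent copy. For log-concave $X$ and $q=1/2$, Abu-Ajamieh proved $F_q''(0^+)\le0$ outside two near-Gaussian sectors. We prove it for every symmetric log-concave $X$ and every $0<q<1$, with equality only for the Gaussian. We then show that log-concavity is the exact limit of this statement on the scale of power concavity. For every $\beta>0$ and all $q<1$ close enough to $1$, it fails for some even density $f$ with $f^{-\beta}$ convex. An explicit construction and a matching lower bound give two sharp asymptotics as $q\to1$. The critical exponent is $\beta_c(q)\sim\pi^2/(3\log^2(1-q))$, and the worst normalized concavity margin of a symmetric log-concave input is asymptotic to $4\pi^2/(3\log^2(1-q))$.

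## 1. Introduction

Contact with a Gaussian heat bath drives a one-dimensional state toward equilibrium along the Ornstein–Uhlenbeck flow. If the initial state $X$ is centered with variance one, then at time $\tau$ it has the law of

$$X_q=\sqrt q\,X+\sqrt{1-q}\,G,\qquad q=e^{-2\tau},$$

where $G$ is an independent standard Gaussian. Mixing two independent preparations produces the entropy curve

$$F_q(t)=h\big(\sqrt{1-t}\,X_q+\sqrt t\,X_q'\big),\qquad 0\le t\le1.$$

We determine how much a weak bath contributes to the concavity of this curve at its endpoints.

Ball, Nayar and Tkocz [2] conjectured that $F_1$ is concave for log-concave $X$. Eskenazis and Gavalakis [3] proved concavity for Gaussian scale mixtures. Luo [4] disproved the conjecture in two ways: asymmetric log-concave inputs can violate concavity near the endpoints for every $q>0$, and symmetric ones can violate it near the midpoint for $q>4/7$.

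The closest work is that of Abu-Ajamieh [1], who studied the symmetric endpoint. For a sufficiently smooth even state with density $e^{-V}$ and fourth cumulant $\kappa$, that paper derives

$$F''(0^+)=-\tfrac1{12}(6A+\kappa B),\qquad A=\mathbb E(V''-1)^2,\quad B=\mathbb E(V'')^2-\tfrac13\mathbb E(V')^4. \tag{1.1}$$

It proves $6A+\kappa B\ge0$ for generalized Gaussians of exponent above $3/2$. For log-concave inputs at $q=1/2$ it proves the same outside the sectors $\{\kappa>0>B,\ A<0.0543\}$ and $\{\kappa<0<B,\ A<0.0055\}$.

We first show that these sectors contain no counterexample, and that every amount of noise suffices. We then ask whether the shape hypothesis can be weakened. For $\beta>0$, let $\mathcal C_\beta$ be the class of even variance-one densities $f$ for which $f^{-\beta}$ is convex, with value $+\infty$ off the support. These are the $(-\beta)$-concave densities of Borell's hierarchy [5]. The classes increase with $\beta$, and their intersection $\mathcal C_0$ is the even log-concave class. We find that every $\mathcal C_\beta$ with $\beta>0$ contains counterexamples once the noise is weak enough.

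Table 1 lists the results. Throughout, $\ell=\log\frac1{1-q}$. We do not settle concavity on the whole interval $0<t<1$.

| Result | Content |
|---|---|
| Endpoint inequality (Theorem 5.1) | $6A+\kappa B\ge c(3-\kappa)A$ for regular $f\in\mathcal C_0$. For $\kappa\ge13/5$ the best constant is $c=2$. |
| Every noise level (Corollary 5.2) | $F_q''(0^+)<0$ for all non-Gaussian inputs in $\mathcal C_0$ and all $0<q<1$. |
| Restoration margin (Theorem 6.1) | $\inf_{\mathcal C_0}\big(-F_q''(0^+)/A(X_q)\big)\sim4\pi^2/(3\ell^2)$ as $q\to1$. |
| Critical exponent (Theorem 6.1) | Endpoint concavity on $\mathcal C_\beta$ breaks down at $\beta_c(q)\sim\pi^2/(3\ell^2)$ as $q\to1$. |

*Table 1. Results proved in this paper.*

Several of the tools are classical. Completing squares in derivatives of the score goes back to McKean [6] and was systematized by Jüngel and Matthes [7]. Comparing moments by counting crossings is standard; see [8, 9]. The way a cutoff produces a correction of order $\pi^2/\log^2$ is familiar from Brunet and Derrida [10].

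## 2. Setup and notation

Call an even density $f=e^{-V}>0$ *regular* if $\xi=V'$ is locally absolutely continuous and, with $g=\xi'$, both $\mathbb Eg^2$ and $\mathbb E\xi^4$ are finite. Integration by parts gives the identities in

$$I:=\mathbb E\xi^2=\mathbb Eg,\qquad J:=\mathbb E\xi^4=3\mathbb E[g\xi^2],\qquad K:=\mathbb Eg^2 .$$

Here and below, a boundary term at infinity is discarded when it is an integrable function, since it then tends to zero along a sequence. Put

$$w_b=g-\tfrac b3\xi^2,\qquad S=\mathbb Ew_1^2 .$$

Expanding squares, and using $\mathbb Ew_1=\frac23I$, gives

$$K=S+\tfrac19J,\qquad \int\frac{(f'')^2}{f}=S+\tfrac49J,\qquad I\le\tfrac32\sqrt S. \tag{2.1}$$

Unless stated otherwise, $f$ has variance one and a finite fourth moment. Then $\delta:=I-1\ge0$, $A=K-2I+1\le K$ and $B=K-J/3$. The quantity $\Phi:=6A+\kappa B$ has two useful forms:

$$\Phi=(6+\kappa)S+\tfrac29(3-\kappa)J-12I+6, \tag{2.2}$$

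$$\Phi=2(3-\kappa)A+\kappa(3S-4I+2). \tag{2.3}$$

We need (1.1) under explicit hypotheses. Appendix A supplies the proof.

**Lemma 2.1 (Endpoint identity of [1]).** *Let $X$ be symmetric with variance one and $\mathbb EX^8<\infty$, and let $0<q<1$. Then $X_q$ has a regular density, $F_q$ is $C^2$ on $[0,\frac12)$, and $F_q''(0^+)=-\Phi(X_q)/12$.*

Expectations of even functions are computed on the half-line. We write $Y$ for a variable with density $p=2f$ on $[0,\infty)$, and $m_k=\mathbb EY^k$. Thus $m_2=1$ and $\kappa=m_4-3$.

If $p$ is log-concave, then so is the sequence $m_k/k!$ [8]. With $m_0=m_2=1$ this gives

$$\tfrac12\le m_1^2\le\frac3{m_4},\qquad m_3^2\ge\tfrac34m_4,\qquad m_6\le\tfrac52m_4^2. \tag{2.4}$$

**Lemma 2.2 (Two crossings).** *Let $p\ne p^*$ be densities on $[0,\infty)$ with second moment one and $m_4(p^*)<\infty$. Suppose that $\{p>p^*\}$ is an interval. Then its endpoints satisfy $0<x_1<x_2<\infty$, and $m_4(p)<m_4(p^*)$.*

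*Proof.* The difference $p-p^*$ is orthogonal to $1$ and $x^2$. If it changed sign only once, at $y$, then $(x^2-y^2)(p-p^*)$ would have constant sign and zero integral. So there are two sign changes. Now integrate $(x^2-x_1^2)(x^2-x_2^2)(p-p^*)\le0$. ∎

For $f\in\mathcal C_\beta$ with $\beta\le1/10$, the lemma applies with $p^*$ a rescaling of $(1+\beta x)^{-1/\beta}$, read as $e^{-x}$ when $\beta=0$. It gives

$$p(0)\le p^*(0)\le2,\qquad \kappa\le\kappa_\beta:=\frac{6(1-2\beta)(1-3\beta)}{(1-4\beta)(1-5\beta)}-3=3+24\beta+O(\beta^2). \tag{2.5}$$

In $\mathcal C_0$, only the Laplace density has $\kappa=3$. All these densities are $O(|x|^{-10})$ at infinity, so Lemma 2.1 covers them.

## 3. Reduction to a variance bound

The idea is to absorb the cumulant term into a square. For $\kappa\le3$ define

$$b=1-\sqrt{\frac{6-2\kappa}{6+\kappa}}\in(-1,1],\qquad d=3-2b+b^2=\frac{18}{6+\kappa}.$$

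Then $b$ increases with $\kappa$, and

$$\kappa=\frac{6b(2-b)}d,\qquad m_4=\frac{3(3-b)(1+b)}d. \tag{3.1}$$

Since $\mathbb Ew_b^2=K-b(2-b)J/9$, we have $\Phi=(6+\kappa)\mathbb Ew_b^2-12I+6$. Using $\mathbb Ew_b=(3-b)I/3$ and $3d=(3-b)^2+2b^2$, we complete the square in $I$:

$$\boxed{\ \frac d{18}\Phi=\operatorname{Var}(w_b)-\Theta(b)+\frac{(3-b)^2}9\Big(\delta-\frac{2b^2}{(3-b)^2}\Big)^2,\qquad \Theta(b)=\frac{2b^2d}{3(3-b)^2}.\ } \tag{3.2}$$

**Lemma 3.1 (Variance criteria).** *Let $f$ be regular, not necessarily log-concave, with $\kappa\le3$.*

*(a) If $b\le3/4$ and $\operatorname{Var}(w_b)\ge1.005\,\Theta(b)$, then $\Phi\ge c_1A$ for a universal $c_1>0$.*

*(b) If $\kappa\ge0$ and $\operatorname{Var}(w_1)\ge1/3$, then $\Phi\ge2(3-\kappa)A$.*

*Proof.* (a) Since $\Theta(b)\ge2b^2/9$, identity (3.2) gives $\operatorname{Var}(w_b)+b^2+\delta^2\le C\Phi$. From $(1-b)J=3\mathbb E[w_b\xi^2]$ and Cauchy–Schwarz we get $\sqrt J\le12\|w_b\|_2$. Therefore

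$$\sqrt A=\|g-1\|_2\le\sqrt{\operatorname{Var}(w_b)}+|\mathbb Ew_b-1|+4|b|\,\|w_b\|_2 .$$

As $\mathbb Ew_b=(1-b/3)(1+\delta)$, the right side is at most $C(\sqrt{\operatorname{Var}(w_b)}+|b|+\delta)$.

(b) Insert $3S-4I+2=3\operatorname{Var}(w_1)-1+\frac43(I-\frac32)^2$ into (2.3). ∎

## 4. Three test functions

Consider the polynomials

$$u_3=x^3-m_4x,\qquad u_2=x^2-m_3x,\qquad u_1=x-1/m_1 .$$

Each satisfies $\mathbb E[Yu_j(Y)]=0$ and changes sign once on $(0,\infty)$, from negative to positive. Define

$$\psi_j(x)=\frac1{p(x)}\int_x^\infty u_jp\quad\text{on }\{p>0\},\qquad \theta_j=-u_j(0)p(0)-\mathbb Eu_j' .$$

Explicitly, $\theta_3=\kappa$, $\theta_2=m_3-2m_1$ and $\theta_1=p(0)/m_1-1$. By Fubini's theorem, $\mathbb E\psi_j=0$.

Suppose that $f$ is regular and $u_j,\psi_j\in L^2(p)$. Since $\xi(0)=0$, two integrations by parts give $\mathbb E[g\psi_j]=\mathbb E[\xi u_j]=-\theta_j$. Hence, for every real $a$,

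$$-\operatorname{Cov}(w_a,\psi_j)=\theta_j+\tfrac a3\,\mathbb E[\xi^2\psi_j]. \tag{4.1}$$

The function $p\psi_j$ first increases and then decreases to zero, and its integral vanishes. So $\psi_j$ changes sign once, from negative to positive, at some point $x_j$. If $p$ is log-concave and nonincreasing, then $\xi^2$ is nondecreasing, and

$$\mathbb E[\xi^2\psi_j]=\mathbb E[(\xi^2-\xi(x_j)^2)\psi_j]\ge0. \tag{4.2}$$

For regular $f\in\mathcal C_0$, Cauchy–Schwarz now yields

$$\operatorname{Var}(w_a)\ge\frac{\theta_j^2}{\mathbb E\psi_j^2}\qquad\text{whenever }a\theta_j\ge0. \tag{4.3}$$

The next lemma shows that $\psi_j\in L^2(p)$ and bounds the right side. It requires no regularity.

**Lemma 4.1 (Test-function estimates).** *Let $f\in\mathcal C_0$.*

*(i) $\mathbb E\psi_3^2\le3m_4^2$.*

*(ii) If $\kappa>1$, then $\theta_2>0$ and $\theta_2^2/\mathbb E\psi_2^2\ge3(\kappa-1)^2/(4\kappa m_4)$.*

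*(iii) If $\kappa\ge13/5$, then $\theta_1>0$ and $\theta_1^2/\mathbb E\psi_1^2\ge0.336$.*

*Proof.* Let $\mu(x)=\mathbb P(Y>x)/p(x)$. By log-concavity, $\mu$ is nonincreasing, $\xi\mu\le1$, and the law of $Y-x$ given $Y>x$ decreases stochastically in $x$. In particular $|\psi_j|\le C\mu(x)(1+x^3)$.

Drop the index $j$. From $u=\xi\psi-\psi'$ we obtain, inside the support, the identity of measures

$$(u^2-\psi'^2)\,p\,\mathrm dx=p\psi^2\,\mathrm d\xi-\mathrm d(p\xi\psi^2).$$

The function $p\xi\psi^2$ is nonnegative and at most $C(1+x^3)^2\,\mathbb P(Y>x)$, so it vanishes at the right end of the support. Since $\mathrm d\xi\ge0$, it follows that $\mathbb E\psi'^2\le\mathbb Eu^2$. By Appendix B, the Poincaré constant of $Y$ is at most $4\operatorname{Var}Y$. Thus

$$\mathbb E\psi_j^2\le4(1-m_1^2)\,\mathbb Eu_j^2. \tag{4.4}$$

(i) By (2.4), $4(1-m_1^2)\le2$ and $\mathbb Eu_3^2=m_6-m_4^2\le\frac32m_4^2$.

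(ii) Put $r=\frac12\sqrt{3m_4}$. By (2.4), $\mathbb Eu_2^2=m_4-m_3^2\le m_4/4$. Also $\theta_2\ge r-2m_1$, which is positive because $m_4>4$. Hence

$$\frac{\theta_2^2}{\mathbb E\psi_2^2}\ge\frac{(r-2m_1)^2}{m_4(1-m_1^2)}.$$

The derivative of $(r-2y)/\sqrt{1-y^2}$ has the sign of $ry-2$, which is negative for $y\le\sqrt{3/m_4}$. We may therefore replace $m_1$ by $\sqrt{3/m_4}$, and this gives (ii).

(iii) The function $e^{-(x-3/7)_+}$ on $[0,\infty)$ has moments $10/7$, $1052/343$ and $3095958/84035$ of orders $0$, $2$ and $4$. Rescale it to a density $p^*$ of second moment one. Then

$$p^*(0)^2=1.052,\qquad m_4(p^*)=\frac{6191916}{1052^2}<\frac{28}5 .$$

If $p(0)\le p^*(0)$, then $\{p>p^*\}$ is an interval inside the exponential part of $p^*$, and Lemma 2.2 gives $m_4<28/5$. This contradicts $\kappa\ge13/5$, so $p(0)^2>21/20$. Moreover $m_1^{-2}\ge28/15$ by (2.4). Hence $\theta_1\ge\frac75-1=\frac25$.

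Write $\psi_1=\mu\,(M-1/m_1)$, where $M(x)=\mathbb E[Y\mid Y>x]$. The function $M$ is nondecreasing and $1$-Lipschitz, with $M(0)=m_1$. So $\operatorname{Var}M(Y)\le1-m_1^2$ and $\mathbb EM(Y)\le2m_1$. Since $\mathbb E\psi_1=0$ and $\mu$ is nonincreasing, Chebyshev's covariance inequality gives $\mathbb EM(Y)\ge1/m_1$. Using $\mu\le1/p(0)$, we get

$$p(0)^2\,\mathbb E\psi_1^2\le1-m_1^2+(2m_1-1/m_1)^2=3m_1^2+m_1^{-2}-3\le\tfrac12,$$

because $m_1^2\in[\frac12,\frac23]$. Therefore $\theta_1^2/\mathbb E\psi_1^2\ge2\cdot\frac{21}{20}\cdot\frac4{25}=0.336$. ∎

## 5. Endpoint concavity for all symmetric log-concave states

**Theorem 5.1 (Endpoint inequality).** *There is a universal $c>0$ such that every regular $f\in\mathcal C_0$ satisfies*

$$\boxed{\,6A+\kappa B\ge c\,(3-\kappa)A.\,}$$

*If $\kappa\ge13/5$, the inequality holds with $c=2$.*

*Proof.* We use one test function in each of three ranges.

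*Range $-1<b\le2/5$.* Here $\theta_3=\kappa$ has the sign of $b$. By (4.3), Lemma 4.1(i) and (3.1),

$$\operatorname{Var}(w_b)\ge\frac{\kappa^2}{3m_4^2}=\frac{2(2-b)^2}{3+4b+b^4}\,\Theta(b)\ge1.1\,\Theta(b).$$

Indeed, the last fraction is decreasing and equals $5.12/4.6256$ at $b=2/5$.

*Range $2/5\le b\le7/10$.* Now $\kappa>1$, and Lemma 4.1(ii) gives

$$\frac{\operatorname{Var}(w_b)}{\Theta(b)}\ge\frac{(14b-7b^2-3)^2}{16b^3(2-b)(1+b)}\cdot\frac{3-b}d .$$

We have $(2-b)(1+b)\le9/4$. The convex function $d-0.91(3-b)$ is negative at both ends of the range. The concave function $14b-7b^2-3-\sqrt{33}\,b^{3/2}$ is positive at both ends, since $1.48^2>33(0.4)^3$ and $3.37^2>33(0.7)^3$. So the ratio is at least $33/(36\cdot0.91)>1.007$.

In these two ranges Lemma 3.1(a) gives $\Phi\ge c_1A$, which suffices because $3-\kappa\le5$.

*Range $\kappa\ge13/5$.* This contains all $b\ge7/10$, since $18/2.09-6>2.6$. By (4.3) with $a=1$ and Lemma 4.1(iii), $\operatorname{Var}(w_1)\ge0.336>1/3$. Apply Lemma 3.1(b). ∎

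**Corollary 5.2 (Every noise level).** *If $X$ has a density in $\mathcal C_0$ and $0<q<1$, then*

$$F_q''(0^+)\le-\frac c4(1-q^2)\,A(X_q).$$

*Unless $X$ is Gaussian, $F_q''(0^+)<0$ and $F_q$ is strictly concave near $t=0$ and near $t=1$.*

*Proof.* The density of $X_q$ is regular and log-concave, and $\kappa(X_q)=q^2\kappa(X)\le3q^2$. Apply Lemma 2.1 and Theorem 5.1. Finally, $A(X_q)=0$ only for Gaussian $X$, the function $F_q''$ is continuous at $0$, and $F_q(t)=F_q(1-t)$. ∎

## 6. The sharp restoration threshold

For $0\le\beta\le1/10$ and $0<q<1$, define the margin and the critical exponent by

$$\mathcal M(q,\beta)=\inf_{\substack{X\in\mathcal C_\beta\\ X\text{ non-Gaussian}}}\frac{-F_q''(0^+)}{A(X_q)},\qquad \beta_c(q)=\sup\{\beta\le\tfrac1{10}:\mathcal M(q,\beta)\ge0\}.$$

**Theorem 6.1 (Sharp threshold).** *For every fixed $\gamma\ge0$,*

$$\boxed{\ \lim_{q\uparrow1}\ \ell^2\,\mathcal M\big(q,\gamma/\ell^2\big)=\frac{4\pi^2}3-4\gamma.\ }$$

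*In particular, $\mathcal M(q,0)\sim4\pi^2/(3\ell^2)$ and $\beta_c(q)\sim\pi^2/(3\ell^2)$. For every fixed $\beta>0$ and all $q<1$ close enough to $1$, some input in $\mathcal C_\beta$ has $F_q''(0^+)>0$.*

The consequences follow from the limit because the classes $\mathcal C_\beta$ are nested.

Both halves of the proof use the potential as a coordinate. On an interval where $\xi>0$, put $z=V(x)+\text{const}$ and $W(z)=\sqrt{p\,\xi^3}$. Then $\mathrm dW/\mathrm dz=\frac32\sqrt{p/\xi}\;w_1$, so

$$\int\xi^4p\,\mathrm dx=\int W^2\,\mathrm dz,\qquad \int w_1^2p\,\mathrm dx=\frac49\int W'^2\,\mathrm dz. \tag{6.1}$$

Thus $S/J$ is a Rayleigh quotient. By (2.3), a small margin calls for $\kappa$ near $3$ and $S\ll J$. We get the first from a nearly Laplace bulk and the second from a distant wall on which $W$ varies slowly. A constant $W$ corresponds to the cubic wall $p\propto(x_*-x)^3$.

### 6.1 The construction

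All asymptotics are as $q\uparrow1$. Set

$$\beta=\gamma\ell^{-2},\qquad\varepsilon=\ell^{-3},\qquad N=\ell^3,\qquad\Lambda=\tfrac32\ell-2\sqrt\ell .$$

**Bulk.** For $x\ge0$ let $V_0(0)=0$ and $V_0'(x)=\min(x/\varepsilon,1)/(1+\beta x)$. Define $R$ by $V_0(R)=\sqrt\ell$, and put $V=V_0$ on $[0,R]$.

**Wall.** Let $W_0=(e^{-\sqrt\ell}\,V_0'(R)^3)^{1/2}\le1$, and define

$$W(z)=\begin{cases}W_0+N\sin(\pi z/\Lambda),&0\le z\le\Lambda-2,\\ W(\Lambda-2)\,e^{-(z-\Lambda+2)/2},&z\ge\Lambda-2.\end{cases}$$

Since $\cot y\le1/y$ on $(0,\pi)$, we have $W'/W\ge-1/2$. So $e^zW(z)^2$ is nondecreasing and eventually constant. Continue $V$ to $[R,\infty)$ by solving

$$V'=\big(e^{V}\,W(V-\sqrt\ell\,)^2\big)^{1/3},$$

and extend it evenly. Let $\tilde X$ have density $f\propto e^{-V}$ and variance $v$, and put $X=\tilde X/\sqrt v$.

The function $\xi=V'$ is Lipschitz. We have $g=-\beta\xi^2$ on $\varepsilon<|x|<R$ and $g\ge0$ elsewhere. Hence $X\in\mathcal C_\beta$. Moreover

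$$\Xi:=\sup|\xi|\le\big(e^{\sqrt\ell+\Lambda}(1+N)^2\big)^{1/3}=O\big(\ell^2e^{\ell/2-\sqrt\ell/3}\big). \tag{6.2}$$

**Kurtosis.** The potential $V_0$ is within $\varepsilon$ of $\beta^{-1}\log(1+\beta x)$. Beyond $R$ we have $V\ge V_0$, so

$$\int_R^\infty(1+x^4)e^{-V}\le\int_R^\infty(1+x^4)e^{-V_0}\le e^{-\sqrt\ell/4}\int_0^\infty(1+x^4)e^{-3V_0/4}=O(e^{-\sqrt\ell/4}).$$

Consequently $\int_0^\infty e^{-V}\to1$, $v\to2$ and $\kappa(X)=\kappa_\beta+O(\ell^{-3})$. As $1-q=e^{-\ell}$,

$$\kappa(X_q)=3+24\gamma\ell^{-2}+O(\ell^{-3}). \tag{6.3}$$

**Score integrals.** The bulk contributes $O(1)$ to $J(f)$ and $O(\ell^3)$ to $S(f)$. By (6.1), the part $z\ge\Lambda-2$ contributes $O(N^2/\Lambda^2)=O(\ell^4)$ to each. The sine arc dominates, and

$$J(f)\sim\frac{N^2\Lambda}2,\qquad S(f)\sim\frac49\cdot\frac{\pi^2N^2}{2\Lambda},\qquad \frac{S(f)}{J(f)}\sim\frac{16\pi^2}{81\ell^2}.$$

**Adding the noise.** We have $X_q=\sqrt{q/v}\,(\tilde X+\sigma G)$ with $\sigma^2=v(1-q)/q$. Let $f_\sigma$ be the density of $\tilde X+\sigma G$, and let $\xi_\sigma=-f_\sigma'/f_\sigma$. Since $\log f$ is $\Xi$-Lipschitz, $f_\sigma/f=1+O(\eta)$ uniformly, where $\eta=\sigma\Xi$. By (6.2), $\eta=o(\ell^{-2})$.

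Integrate the inequality $\xi_\sigma^4\ge4\xi_\sigma\xi^3-3\xi^4$ against $f_\sigma$, and then integrate by parts:

$$J(f_\sigma)\ge\int(12g\xi^2-3\xi^4)f_\sigma\ge(1-O(\eta))\,J(f).$$

For the last step, the integral of $12g\xi^2-3\xi^4$ against $f$ equals $J(f)$, and that of its absolute value is at most $12\sqrt{KJ}+3J=O(J(f))$.

By Cauchy–Schwarz, $\int(f'')^2/f$ does not increase under convolution. So (2.1) gives $S(f_\sigma)\le S(f)+O(\eta)J(f)$.

The ratio $S/J$ is scale invariant. For $X_q$ we therefore have $S/J\le(1+o(1))16\pi^2/(81\ell^2)$. We also have $J\to\infty$ and $A\ge J/9-2\sqrt J$. By (2.3) and (6.3),

$$\frac\Phi A\le2(3-\kappa)+3\kappa\frac SA\le\frac{16\pi^2-48\gamma+o(1)}{\ell^2}.$$

Dividing by $12$ proves the upper bound in Theorem 6.1.

**Remark 6.2 (Sharpness of Theorem 5.1).** Take $\beta=0$ and keep $\varepsilon$ fixed. The same estimates give $S/A\to0$ and $A\to\infty$, hence $\Phi/A-2(3-\kappa)\to0$. The limit of $\kappa$ is the standardized fourth cumulant of $e^{-V_0(|x|)}$, which moves continuously from $3$ to $0$ as $\varepsilon$ runs over $(0,\infty)$. So the constant $2$ cannot be increased near any value of $\kappa$ in $[13/5,3)$. In particular, the coefficient $6$ in $6A+\kappa B\ge0$ cannot be lowered.

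### 6.2 The matching lower bound

Let $q_n\uparrow1$ and $\beta_n=\gamma/\ell_n^2$, and let $X_n\in\mathcal C_{\beta_n}$ be non-Gaussian. A subscript $n$ refers to the density $f_n$ of $(X_n)_{q_n}$. We must prove

$$\liminf\ \ell_n^2\,\Phi_n/A_n\ge16\pi^2-48\gamma .$$

We may pass to subsequences, and we may assume

$$\limsup\ \Phi_n/A_n\le0. \tag{6.4}$$

Let $k_n$ be the density of $\sqrt{q_n}X_n$ and $\varphi_n$ that of $\sqrt{1-q_n}\,G$. For $x>0$,

$$-f_n'(x)=\int_0^\infty[\varphi_n(x-y)-\varphi_n(x+y)]\,(-\mathrm dk_n(y))>0 .$$

Also $g_n\le e^{\ell_n}$, because $f_n/\varphi_n$ is a Laplace transform and hence log-convex.

**Step 1: compactness.** By (2.5) and the variance bound, $k_n(0)$ is bounded above and away from zero, and $k_n(x)\le3/(2x^3)$ for $x>0$. If $k_n(x)\le\rho\,k_n(0)$ with $0<\rho<1$, convexity of $k_n^{-\beta_n}$ gives

$$k_n(2x)\le(2-\rho^{\beta_n})^{-1/\beta_n}k_n(x).$$

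The factor tends to $\rho$, and it is read as $\rho$ when $\beta_n=0$. For $x\ge1$, splitting the convolution integral gives

$$f_n(4x)\le k_n(2x)+\varphi_n(2x),\qquad f_n(x)\ge\tfrac13\max\{k_n(x),\varphi_n(x)\}.$$

The second bound uses that each summand lies in $[0,2]$ with probability at least $1/3$. Hence there is $x_0$ such that $f_n(4x)\le4^{-20}f_n(x)$ for all $x\ge x_0$ and all large $n$. By monotonicity,

$$p_n(y)\le C\Big(\frac{1+x}{1+y}\Big)^{20}p_n(x),\qquad0\le x\le y.$$

In particular $p_n\le C(1+x)^{-20}$ and $|\psi_{j,n}|\le C(1+x)^4$.

By Helly's theorem we may assume that $k_n$ converges pointwise. The limit $f_\infty$ is log-concave, since $\beta_n\to0$, and $f_n\to f_\infty$ almost everywhere. Dominated convergence shows that $f_\infty\in\mathcal C_0$ and that the moments up to order six converge. It also gives

$$\sqrt{p_n}\,\psi_{j,n}\to\sqrt{p_\infty}\,\psi_{j,\infty}\quad\text{in }L^2(0,\infty), \tag{6.5}$$

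where the limit is zero off the support of $p_\infty$. By monotonicity, $\liminf p_n(0)\ge p_\infty(0^+)$.

**Step 2: $\kappa_n\to3$.** Suppose instead that $\kappa_\infty<3$. Then (2.2) gives $\Phi_n\ge c'K_n-12\sqrt{K_n}$ for some $c'>0$ and large $n$. Since $A_n\le K_n$, assumption (6.4) forces $K_n$ to be bounded. Then $J_n\le9K_n$ is bounded too.

It follows that $\xi_n$ is bounded in $H^1$ on compact intervals inside the support of $f_\infty$, so $\xi_n\to\xi_\infty$ locally uniformly there. Since $\sqrt{p_n}\,\xi_n^2$ is bounded in $L^2$, (6.5) and (4.2) yield

$$\mathbb E[\xi_n^2\psi_{j,n}]\to\mathbb E[\xi_\infty^2\psi_{j,\infty}]\ge0 .$$

Now apply (4.1) to $f_n$ and Lemma 4.1 to $f_\infty$.

- If $b_\infty\le2/5$, use $j=3$. By (3.1), $b_n$ is a bounded positive multiple of $\theta_{3,n}=\kappa_n$. Hence $\operatorname{Var}(w_{b_n})\ge(1-o(1))\,\kappa_n^2/(3m_{4,n}^2)$, even when $\kappa_n\to0$.
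- If $2/5<b_\infty\le7/10$, use $j=2$. This gives $\liminf\operatorname{Var}(w_{b_n})\ge\theta_{2,\infty}^2/\mathbb E\psi_{2,\infty}^2$.
- If $b_\infty>7/10$, use $j=1$ and $a=1$. This gives $\liminf\operatorname{Var}(w_1)\ge0.336$.

The constants $1.1$, $1.007$ and $0.336$ in the proof of Theorem 5.1 strictly exceed those required by Lemma 3.1. So that lemma applies to $f_n$ for large $n$, and $\liminf\Phi_n/A_n>0$. This contradicts (6.4).

**Step 3: $S_n\to\infty$.** By Step 2, $f_\infty$ is the Laplace density. Direct differentiation gives

$$S_n=9\int f_n^{1/3}\big((f_n^{1/3})''\big)^2 .$$

If a subsequence of $S_n$ were bounded, then $f_n^{1/3}$ would be bounded in $H^2(-1,1)$ along it. This is impossible, since $f_\infty^{1/3}$ has a corner at the origin.

**Step 4: Wirtinger's inequality.** Drop the subscript $n$, and use (6.1) on $(0,\infty)$ with $z=V(x)-V(0)$. Since $\mathrm d(\xi^2)/\mathrm dz=2g\le2e^\ell$,

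$$W(z)^2\le Cz^{3/2}e^{3\ell/2-z}.$$

Put $L=\frac32\ell+\sqrt\ell$. Then $W(0)=0$, $L\,W(L)^2\to0$ and $\int_L^\infty W^2\to0$.

Apply Wirtinger's inequality on $[0,L]$ to $W(z)-zW(L)/L$. Its derivative is $W'$ minus the mean of $W'$, so it has $L^2$ norm at most $\|W'\|_2=\frac32\sqrt S$. Therefore

$$\sqrt J\le\frac{3L}{2\pi}\sqrt S+o(1),\qquad A\le S+\frac J9\le(1+o(1))\frac{9\ell^2}{16\pi^2}\,S .$$

By Steps 2 and 3 and (2.1), $\kappa(3S-4I+2)=(9+o(1))S$. By (2.5), $2(3-\kappa)\ge-(48\gamma+o(1))\ell^{-2}$. So (2.3) gives

$$\frac\Phi A\ge\frac{16\pi^2-48\gamma-o(1)}{\ell^2}.$$

This completes the proof of Theorem 6.1. ∎

## 7. Discussion and outlook

For regular symmetric log-concave states, the endpoint inequality holds without any noise, but only critically. The cubic wall drives $B/A$ to $-2$, the Laplace bulk drives $\kappa$ to $3$, and the product exactly cancels the coefficient $6$ in (1.1). The bath limits the wall to a potential range of about $\frac32\ell$, and this limit produces the margin of order $\ell^{-2}$.

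Our proof does not use the auxiliary inequality $A\ge2\delta$ considered in [1], and it does not decide that inequality for log-concave states. We also leave open the value of $\beta_c(q)$ at fixed $q$, and whether the interval of concavity in Corollary 5.2 can be chosen independently of the input.

## Appendix A. Differentiability at the endpoint

We prove Lemma 2.1. Let $U=X_q$ have density $f$, and let $U'$ be an independent copy. Each ratio $(f^{(k)}/f)(U)$ is the conditional expectation of a polynomial in $G$, so it has all moments. In particular $f$ is regular.

For $|r|\le1$, the density $f_r(x)=\mathbb Ef(x-rU')$ satisfies $|\log f_r(x)|\le C(1+x^2)$. For $1\le k\le5$, the ratio

$$\frac{\partial_r^kf_r}{f_r}(x)=\mathbb E\Big[(-U')^k\frac{f^{(k)}}f(U)\ \Big|\ U+rU'=x\Big]$$

is bounded in $L^{5/k}(f_r)$, and $\int(1+x^2)|\partial_r^kf_r|\le C$. By Hölder's inequality, $\partial_r^k(f_r\log f_r)$ is bounded in $L^1(\mathbb R)$ for $k\le5$.

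By Fubini's theorem, $r\mapsto h(U+rU')$ is therefore $C^4$, and it can be differentiated under the integral. It is even, so $H(s)=h(U+\sqrt s\,U')$ is $C^2$ on $[0,1)$.

Pointwise, $f_{\sqrt s}=f+\frac s2f''+\frac{m_4s^2}{24}f''''+o(s^2)$. Moreover $\int f''''\log f=-\int f''g=B$ and $\int(f'')^2/f=K+J/3$. Hence

$$H'(0)=\frac I2,\qquad H''(0)=-\frac14\Big(K+\frac J3\Big)-\frac{m_4}{12}B=-\frac K2-\frac{\kappa B}{12}.$$

Finally $F_q(t)=\frac12\log(1-t)+H(t/(1-t))$. So $F_q''(0^+)=-\frac12+2H'(0)+H''(0)=-\Phi/12$. ∎

## Appendix B. A Poincaré bound on the line

We show that every real log-concave $Y$ satisfies

$$\operatorname{Var}\psi(Y)\le4\operatorname{Var}(Y)\,\mathbb E\psi'(Y)^2$$

for locally Lipschitz $\psi$. Bobkov [11] proved this with $12$ in place of $4$. We compare with the logistic law, as in [12], and we do not claim the constant as new.

Let $P$ be the distribution function of $Y$. The profile $\mathcal I=p\circ P^{-1}$ is concave on $(0,1)$, since its derivative is $(\log p)'\circ P^{-1}$. Fix $s_0\in(0,1)$. Take a supporting line $\alpha(1-s)+\lambda s\ge\mathcal I(s)$ with equality at $s_0$; necessarily $\alpha,\lambda\ge0$.

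The quantile function of $Y$ has derivative $1/\mathcal I$. So a variable $Y^*$ whose profile is this line is a $1$-Lipschitz image of $Y$, and $\operatorname{Var}Y^*\le\operatorname{Var}Y$.

Suppose $\alpha/\lambda=e^{4r}$ with $0<r<\infty$. The other cases follow by reflection and limits. Then $Y^*$ is a truncated exponential, and

$$\operatorname{Var}Y^*=\frac{1-(2r/\sinh2r)^2}{(\alpha-\lambda)^2}\ge\frac{\tanh^2r}{(\alpha-\lambda)^2}=(\sqrt\alpha+\sqrt\lambda)^{-4}.$$

Therefore

$$\frac{\mathcal I(s_0)}{s_0(1-s_0)}=\frac\alpha{s_0}+\frac\lambda{1-s_0}\ge(\sqrt\alpha+\sqrt\lambda)^2\ge(\operatorname{Var}Y)^{-1/2}.$$

The standard logistic law has profile $s(1-s)$, so $Y$ is a $\sqrt{\operatorname{Var}Y}$-Lipschitz image of it. That law has Poincaré constant $4$ [13], and the claim follows. ∎
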